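# A Short Proof of the Variance Ordering for Block-Regularized $m\times2$ Cross Validation

Claude

*Autonomous unpublished manuscript*

Block-regularized $m\times 2$ cross validation keeps the overlap of any two training sets close to a quarter of the sample size. Wang, Wang, Li, Yang, and Yang (2017) showed that this restriction lowers the variance of the estimated generalization error and that exact balance minimizes it. Their argument treats four covariances of losses as constants. It also needs an inequality, $\omega+\gamma\ge2\tau$, which they examined model by model. This letter proves their theorem in a few lines, under the same convention and without that inequality. The covariance of two replications is a parabola centered at the balanced overlap, and the parabola cannot open downward because a variance is nonnegative. The proof applies without the convention to additive predictors under squared loss. A counterexample shows that the convention cannot be dropped for arbitrary algorithms.

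## 1 Introduction

An $m\times2$ cross validation averages two-fold cross validation over $m$ partitions of a data set of size $n$. It underlies the tests of Dietterich (1998) and Alpaydin (1999) for comparing learning algorithms. When the partitions are drawn independently, the overlap of two training sets is hypergeometric with mean $n/4$ (Markatou, Tian, Biswas, & Hripcsak, 2005). One can instead control the overlap by design, as in the balanced half-samples of McCarthy (1976) and the blocked $3\times2$ scheme of Wang, Wang, Jia, and Li (2014). The following example shows why this helps.

**Example 1.** Let the responses $y_i$ be independent and standard normal, predict by the training mean, and use squared loss. The two-fold estimator equals $n^{-1}\sum_i(y_i-\bar y)^2+3\delta^2$, where $\delta$ is half the difference of the two block means. For two partitions with overlap $x$, we have $\mathrm{Cov}(\delta_1,\delta_2)=(4x-n)/n^2$, so normality gives $\mathrm{Cov}(\delta_1^2,\delta_2^2)=2(4x-n)^2/n^4$. No other term depends on $x$. The covariance of the two estimators is therefore a constant plus $288(x-n/4)^2/n^4$.

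Theorem 1 of Wang et al. (2017) orders the variances obtained from random, block-regularized, and balanced partitions. Its proof first computes the coefficients of the covariance of two hold-out estimators as a function of the overlap. This function is convex if $\omega+\gamma\ge2\tau$, and two applications of Jensen's inequality then give the result. The difficult point is the condition $\omega+\gamma\ge2\tau$. Those authors devote their appendix to it for two regression models and check further cases by simulation. We know of no other proof of the theorem.

Exact variance expansions for general resampling designs are given by Fuchs and Krautenbacher (2014), using $U$-statistics, and by O'Connell and Speiser (2026), using the Hoeffding decomposition. The latter show that designs balancing all pairs of samples remove the variance due to splitting through second order. Our proof needs neither expansion.

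Our observation is that the coefficients never have to be computed, and no condition on their signs has to be assumed or verified. Symmetry leaves a single coefficient that matters, and the bound of a covariance by a variance fixes its sign. Both ingredients are known. They appear in lemma 2 of Wang et al. (2017), and a form of the bound appears in theorem 2 of Yang, Wang, Song, and Li (2023). The new step is to use the bound in place of the sign condition.

Section 2 fixes the notation, and section 3 contains the proof. Section 4, which the proof does not use, examines the remaining assumption. Section 5 concludes.

## 2 Notations and Definitions

Let $z_i=(\boldsymbol x_i,y_i)$, $i=1,\dots,n$, be i.i.d. samples. We take $n$ divisible by 4, as balance requires. The algorithm $\mathcal A$ is a function of the unordered training sample, and the losses have finite variance. Partitions are chosen independently of the data.

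**Definition 1.** A *partition* is a pair $\mathcal S=(I,I^c)$ with $I\subset\{1,\dots,n\}$ and $|I|=n/2$. Its reverse is $\mathcal S^\top=(I^c,I)$. For $a\notin I$, let $e_a(\mathcal S)$ be the loss at $z_a$ of the model trained on $\{z_i:i\in I\}$. The *hold-out*, *two-fold*, and $m\times2$ *estimators* are

$$
\hat\mu_{HO}(\mathcal S)=\frac2n\sum_{a\notin I}e_a(\mathcal S),\qquad
\hat\mu(\mathcal S)=\frac{\hat\mu_{HO}(\mathcal S)+\hat\mu_{HO}(\mathcal S^\top)}2,\qquad
\hat\mu_{m\times2}(\mathbb S)=\frac1m\sum_{i=1}^m\hat\mu(\mathcal S_i),
$$

where $\mathbb S=(\mathcal S_1,\dots,\mathcal S_m)$. The *overlaps* $\phi_{ij}=|I_i\cap I_j|$ form the matrix $\Phi$.

**Definition 2.** Let $\phi$ be the overlap of two independent uniform partitions. As in remark 3 of Wang et al. (2017), fix a regularization parameter $c$ with $0\le c\le E|\phi-n/4|$. We compare three kinds of partition set:

- A *random* set $\mathbb S$ consists of $m$ independent uniform partitions.
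- A *block-regularized* set $\mathbb S^b$ satisfies $|\phi_{ij}-n/4|\le c$ for all $i\ne j$. It may be fixed or have any distribution.
- A *balanced* set $\mathbb S^*$ satisfies $\phi_{ij}=n/4$ for all $i\ne j$.

Their overlap matrices are $\Phi$, $\Phi^b$, and $\Phi^*$.

**Definition 3.** For two fixed partitions with overlap $x\in\{0,\dots,n/2\}$, put

$$
f(x)=\mathrm{Cov}\big(\hat\mu_{HO}(\mathcal S_1),\hat\mu_{HO}(\mathcal S_2)\big),\qquad
g(x)=\mathrm{Cov}\big(\hat\mu(\mathcal S_1),\hat\mu(\mathcal S_2)\big).
$$

Relabeling the samples shows that these covariances depend only on $x$. At $x=n/2$ the partitions coincide, so $f(n/2)$ and $g(n/2)$ are variances. Reversing one partition changes the overlap from $x$ to $n/2-x$, so

$$
g(x)=\tfrac12\big(f(x)+f(n/2-x)\big).\tag{2.1}
$$

We write $\sigma^2=f(n/2)$, $\rho_1=f(0)/\sigma^2$, and $\rho_2=f(n/4)/\sigma^2$, excluding the trivial case $\sigma^2=0$.

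Pairs of test indices $a\notin I_1$, $b\notin I_2$ come in four types. Either $a=b$, or $a\ne b$ and neither, exactly one, or both of the relations $a\in I_2$ and $b\in I_1$ hold. For the last three types, $\mathrm{Cov}(e_a(\mathcal S_1),e_b(\mathcal S_2))$ is denoted by $\omega$, $\tau$, and $\gamma$, respectively. Wang et al. (2017, lemma 1 and remark 4) evaluate the four covariances at $x=n/4$ and use those values at every overlap. We state their convention explicitly.

**Assumption 1.** The covariance of each of the four types does not depend on $x$.

## 3 Theoretical Analysis of the Variance

**Lemma 1.** *Suppose that assumption 1 holds or, more generally, that $f$ is a polynomial of degree at most three on $\{0,\dots,n/2\}$. Then*

$$
g(x)=g(n/4)+\lambda\,(x-n/4)^2\quad\text{for some }\lambda\ge0.\tag{3.1}
$$

**Proof.** The two test sets share $x$ indices, so the four types occur $x$, $x(x-1)$, $2x(n/2-x)$, and $(n/2-x)^2$ times. Under assumption 1, $f$ is a fixed linear combination of these counts and so has degree at most two.

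By equation 2.1, $g$ is the even part of $f$ in the variable $x-n/4$. Since $f$ has degree at most three, this leaves a constant term and a square term, as in equation 3.1. For two partitions with overlap $n/4$,

$$
0\le\mathrm{Var}\big(\hat\mu(\mathcal S_1)-\hat\mu(\mathcal S_2)\big)=2g(n/2)-2g(n/4)=2\lambda\,(n/4)^2.\tag{3.2}
$$

Hence $\lambda\ge0$. $\square$

**Theorem 1.** *Under either hypothesis of lemma 1,*

$$
E_\Phi\mathrm{Var}(\hat\mu_{m\times2}(\mathbb S)\mid\Phi)\ \ge\
E_{\Phi^b}\mathrm{Var}(\hat\mu_{m\times2}(\mathbb S^b)\mid\Phi^b)\ \ge\
E_{\Phi^*}\mathrm{Var}(\hat\mu_{m\times2}(\mathbb S^*)\mid\Phi^*),\tag{3.3}
$$

*and the last quantity equals*

$$
V^*=\frac1{2m}\sigma^2(1+\rho_1)+\frac{m-1}m\sigma^2\rho_2.\tag{3.4}
$$

**Proof.** Equation 2.1 gives $g(n/2)=\sigma^2(1+\rho_1)/2$ and $g(n/4)=\sigma^2\rho_2$. Hence, by lemma 1, every partition set satisfies

$$
\mathrm{Var}(\hat\mu_{m\times2}\mid\Phi)
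=\frac{g(n/2)}m+\frac1{m^2}\sum_{i\ne j}g(\phi_{ij})
=V^*+\frac{\lambda}{m^2}\sum_{i\ne j}\Big(\phi_{ij}-\frac n4\Big)^2.\tag{3.5}
$$

Each square is zero for a balanced set and at most $c^2$ for a block-regularized set. For a random set, its mean is at least $(E|\phi-n/4|)^2\ge c^2$. Since $\lambda\ge0$, the theorem follows. $\square$

Equations 3.3 and 3.4 are equations 3.10 and 3.11 of Wang et al. (2017). The proof also gives the exact gain from balancing.

**Corollary 1.** *Under the same hypotheses, equation 3.3 holds on the larger range $0\le c\le n/(4\sqrt{n-1})$, and*

$$
E_\Phi\mathrm{Var}(\hat\mu_{m\times2}(\mathbb S)\mid\Phi)-V^*
=\frac{m-1}{m}\cdot\frac{\sigma^2}{n-1}\Big(\frac{1+\rho_1}2-\rho_2\Big).
$$

**Proof.** The hypergeometric variance is $E(\phi-n/4)^2=n^2/(16(n-1))$, and the proof of theorem 1 needs only that $c^2$ not exceed it. By equation 3.2, $\lambda=16\sigma^2\big((1+\rho_1)/2-\rho_2\big)/n^2$. Substitute both values into the expectation of equation 3.5. $\square$

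**Remark 1.** In equation 3.4 of Wang et al. (2017), the quadratic $f$ has leading coefficient $4(\omega+\gamma-2\tau)/n^2$, which is then our $\lambda$. Whenever that formula holds on $\{0,\dots,n/2\}$, the condition $\omega+\gamma\ge2\tau$ is therefore automatic.

**Remark 2.** One could instead take convexity of $f$ as the hypothesis. After linear interpolation, $h(u)=g(n/4+u)-g(n/4)$ is then even and convex, and hence nondecreasing in $|u|$. The proof of theorem 1 goes through with $h(u)$ in place of $\lambda u^2$, because $Eh(\phi-n/4)\ge h(E|\phi-n/4|)\ge h(c)$. This variant is the Jensen argument of Wang et al. (2017).

## 4 Role of Assumption 1

### 4.1 Algorithms That Do Not Need It

Assumption 1 is an idealization, as Wang et al. (2017) acknowledge, and it is very restrictive if taken literally. The covariance of type $a=b$ is the variance of the conditional mean of the loss, given the test sample and the $x$ shared training samples. If it is the same at $x=1$ and $x=n/2$, the loss is almost surely a function of the test sample and one training sample. By symmetry and independence, it is then a function of the test sample alone.

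The weaker hypothesis of lemma 1, in contrast, holds exactly for a class of nontrivial algorithms.

**Proposition 1.** *Suppose that the model trained on $I$ predicts $\sum_{i\in I}k(z_i,\boldsymbol x)$ at $\boldsymbol x$, where $y_1$ and $k(z_1,\boldsymbol x_2)$ have finite fourth moments. Under squared loss, $f$ is a polynomial of degree at most three. Hence theorem 1 holds without assumption 1.*

**Proof.** We use the symmetrization device of Minsky and Papert (1969). Fix $\mathcal S_1$, and let $\xi_i$ be the indicator of $i\in I_2$. Then

$$
\hat\mu_{HO}(\mathcal S_2)=\frac2n\sum_{a=1}^n(1-\xi_a)\Big(y_a-\sum_{i\ne a}\xi_i\,k(z_i,\boldsymbol x_a)\Big)^2.
$$

Taking the covariance with $\hat\mu_{HO}(\mathcal S_1)$ expresses $f(|I_1\cap I_2|)$ as a fixed linear combination of the monomials $\prod_{i\in J}\xi_i$ with $|J|\le3$. Average this identity over all $I_2$ that have overlap $x$ with $I_1$. If $J$ has $p$ elements inside $I_1$ and $q$ outside, its monomial averages to

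$$
\frac{\binom xp\binom{n/2-x}q}{\binom{n/2}p\binom{n/2}q},
$$

which is a polynomial in $x$ of degree $p+q\le3$. $\square$

The proposition covers mean regression, where $k(z_i,\boldsymbol x)=2y_i/n$. It also covers linear projection estimators with a known second-moment matrix $\Sigma$, where $k(z_i,\boldsymbol x)=2y_i\boldsymbol x_i^\top\Sigma^{-1}\boldsymbol x/n$. It does not cover ordinary least squares in general. There the ordering remains conditional, as it is in Wang et al. (2017).

### 4.2 A Counterexample Without It

The printed statement of the original theorem does not repeat assumption 1. It cannot, however, be read as a claim about all algorithms, even those satisfying the sign condition.

Let the responses be independent uniform signs, and write $y_U=\prod_{i\in U}y_i$. Consider the algorithm that predicts the constant $\varepsilon T(I)$, where

$$
T(I)=\sum_{J\subset I,\ |J|=3}y_J .
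$$

**Proposition 2.** *Let $n\ge8$ and $m\ge2$ be such that a balanced set exists. Under squared loss and for all sufficiently small $\varepsilon>0$, this algorithm satisfies $\omega+\gamma>2\tau$ at $x=n/4$, yet random partitions give a strictly smaller variance than balanced partitions.*

**Proof.** We keep $n$ fixed, so all variables are bounded as $\varepsilon\to0$. The products $y_U$ are orthonormal, and $e_a(\mathcal S)=1-2\varepsilon y_aT(I)+O(\varepsilon^2)$.

For $a\ne b$, the expectation $E[y_aT(I_1)\,y_bT(I_2)]$ counts pairs of triples $J_1\subset I_1$, $J_2\subset I_2$ with $J_1\cup\{a\}=J_2\cup\{b\}$. There are $\binom x2$ such pairs if $a\in I_2$ and $b\in I_1$, and none otherwise. At $x=n/4\ge2$, this gives

$$
\omega+\gamma-2\tau=4\varepsilon^2\binom{n/4}2+O(\varepsilon^3)>0.
$$

Now encode a partition by $s_i=-1$ on $I$ and $s_i=1$ on $I^c$, and put $s_U=\prod_{i\in U}s_i$. Let $U$ range over the $M=\binom n4$ sets of four indices. The product $y_U$ enters the first-order term of $\hat\mu(\mathcal S)$ exactly when $|U\cap I|$ is 1 or 3. Thus

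$$
\hat\mu(\mathcal S)=1-\frac\varepsilon n\sum_U(1-s_U)\,y_U+O(\varepsilon^2).
$$

For any sign vector with sum zero, $\sum_Us_U$ is the coefficient of $w^4$ in $(1-w^2)^{n/2}$, namely $Q=\binom{n/2}2$. We have $0<Q<M$, since some $s_U$ equals $-1$. Two partitions with sign vectors $s$ and $t$ therefore satisfy

$$
\mathrm{Cov}\big(\hat\mu(\mathcal S_1),\hat\mu(\mathcal S_2)\big)
=\frac{\varepsilon^2}{n^2}\Big(M-2Q+\sum_Us_Ut_U\Big)+O(\varepsilon^3).
$$

At overlap $n/4$, the vector $(s_it_i)$ also has sum zero, so the last sum equals $Q$. For independent uniform partitions, symmetry gives $Es_U=Et_U=Q/M$, so the sum has mean $Q^2/M$. By the first equality in equation 3.5, which needs no assumption, the random variance minus the balanced variance is

$$
-\frac{m-1}m\cdot\frac{\varepsilon^2}{n^2}\,Q\Big(1-\frac QM\Big)+O(\varepsilon^3)<0.\qquad\square
$$

## 5 Conclusion

In the setting of Wang et al. (2017), the variance of an $m\times2$ estimator is its balanced value plus a nonnegative multiple of the sum of the squared deviations of the overlaps from $n/4$. Their theorem follows directly from this identity, with no condition on $\omega+\gamma-2\tau$. The identity is exact for additive predictors under squared loss, where each term of the loss involves at most three samples. Terms involving four samples can reverse the ordering.
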